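# Exact Bounds on Bayes Errors for Gaussian Process Regression on the Circle: When Equally Spaced Inputs Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the extreme values of Bayesian prediction errors, over all sets of $n$ inputs, for two kinds of stationary Gaussian process on the circle. For periodized completely monotone kernels, which include the Matérn kernels with $\nu\le 1/2$, the spectrum of every covariance matrix majorizes that of the equally spaced grid. Hence the grid maximizes the training and entropic errors for every $n$ and every noise level. For the periodized RBF kernel with lengthscale $\ell$ and $n\ell^2\ge 50$, the same holds, and the grid also minimizes the generalization error at every noise level. At a fixed noise level, the RBF grid is optimal for all three errors once $n\ell$ exceeds a multiple of $\sqrt{\ln n}$. On tori of dimension at least two, for large $n$ and a suitably small noise level, no lattice is optimal for the RBF kernel.

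## 1 Introduction

Opper and Vivarelli [1] bounded three Bayes errors of Gaussian process regression for a fixed set of inputs: the training error, the generalization error and the entropic error. They expected that substantial improvements would need more detailed assumptions. Bounds in terms of the kernel spectrum, and their limitations, are studied further in [2, 3]. Here we fix the kernel and ask for the *best possible* bounds over all sets of $n$ inputs.

This is the problem of exact optimal design. Up to normalization, the largest entropic and training errors are now known as the maximum information gain and the maximum effective dimension. Their orders of growth are studied in [5, 6], and asymptotically optimal designs are surveyed in [4].

Exact results are scarce. Equal spacing is known to be optimal for several criteria when an exponential kernel is observed without noise [7, 8], and for certain periodic quadrature problems [10]. Cohn and Kumar [9] proved that it minimizes a large class of *pair* energies. Their theorem controls the first design dependent term in the expansion of the errors at large noise. At a finite noise level, all $n$ inputs interact. We know of no earlier exact optimality theorem for general $n$, with noisy observations, for the RBF kernel or for non-Markov Matérn kernels.

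We prove such theorems on the circle. Theorem 1 treats rough kernels for all $n$, for the training and entropic errors. Theorems 2 and 3 treat all three errors for the RBF kernel and other very smooth kernels, when $n$ exceeds an explicit threshold. Theorem 4 shows that Theorem 2 has no analogue for lattices in higher dimensions. Section 8 lists the cases left open.

## 2 Regression with stationary Gaussian processes

Let $\theta$ be a centred Gaussian process on $\mathbb R/2\pi\mathbb Z$ with covariance

$$C(x-x')=\sum_{j\in\mathbb Z}\lambda_j e^{\mathrm ij(x-x')},\qquad \lambda_j=\lambda_{-j}>0,\qquad \sum_j\lambda_j<\infty .$$

It is observed at $n\ge2$ inputs $x_1,\dots,x_n$, which may be repeated, with independent Gaussian noise of variance $\sigma^2>0$. We write

$$\eta=\sigma^2/n,\qquad N=\lfloor n/2\rfloor,\qquad z=e^{\mathrm ix}.$$

Give $\mathbb C^n$ the inner product $\langle u,v\rangle=\frac1n\sum_i\bar u_iv_i$. The vectors $v_j=(e^{\mathrm ijx_i})_i$ have unit length, and the normalized covariance matrix is

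$$K=\Big(\tfrac1nC(x_i-x_l)\Big)_{i,l}=\sum_j\lambda_j\,v_j\langle v_j,\cdot\,\rangle .$$

## 3 Bayes errors and the grid

The posterior variance of the $j$-th Fourier coefficient of $\theta$ is

$$e_j=\lambda_j-\lambda_j^2\,\langle v_j,(\eta+K)^{-1}v_j\rangle .$$

The generalization error is the posterior variance of $\theta$ averaged over the circle. The training error is its average over the inputs. The entropic error is the mutual information between $\theta$ and the data. Thus

$$\varepsilon_g=\sum_je_j,\qquad \varepsilon_t=\eta\operatorname{Tr}K(\eta+K)^{-1}=\eta\sum_j\Big(1-\frac{e_j}{\lambda_j}\Big),\qquad E=\tfrac12\operatorname{Tr}\ln(I+K/\eta). \tag{1}$$

In this setting [1] gives $\varepsilon_t\le\varepsilon_b\le\varepsilon_g$, where $\varepsilon_b=\sum_j\eta\lambda_j/(\eta+\lambda_j)$.

A *grid* is a set of $n$ equally spaced inputs. For a grid, $v_j$ is an eigenvector of $K$ with eigenvalue $\kappa_j=\sum_l\lambda_{j+ln}$, and $e_j$ equals $e_j^0=\lambda_j-\lambda_j^2/(\eta+\kappa_j)$. The bounds we aim at are therefore

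$$\varepsilon_t\le\eta\sum_{j=0}^{n-1}\frac{\kappa_j}{\eta+\kappa_j},\qquad E\le\frac12\sum_{j=0}^{n-1}\ln(1+\kappa_j/\eta), \tag{2}$$

$$\varepsilon_g\ge\varepsilon_g^0:=\sum_{j\in\mathbb Z}\Big(\lambda_j-\frac{\lambda_j^2}{\eta+\kappa_j}\Big). \tag{3}$$

Grids attain them, so they cannot be improved. Both bounds (2), at all noise levels, are special cases of

$$\operatorname{Tr}f(K)\ \ge\ \sum_{j=0}^{n-1}f(\kappa_j)\qquad\text{for every convex } f \text{ on }[0,\infty). \tag{4}$$

Let $S_m$ be the sum of the $m$ largest eigenvalues of $K$. By Ky Fan's principle, $S_m\ge\operatorname{Tr}PK$ for every orthogonal projection $P$ of rank $m$.

**Lemma 1.** *Suppose that $\kappa_0\ge\dots\ge\kappa_N$, and that*

$$S_{2J+1}\ge\sum_{|j|\le J}\kappa_j\qquad\text{whenever }1\le 2J+1<n. \tag{5}$$

*Then (4) holds. If (5) is strict for $J=0$, then (4) is strict for every strictly convex $f$.*

Indeed, $S_m$ is concave in $m$. Its grid counterpart is affine between consecutive odd values of $m$, because $\kappa_j=\kappa_{-j}$. Both equal $C(0)$ at $m=n$. So the spectrum of $K$ majorizes that of the grid, and the Hardy–Littlewood–Pólya inequality [11] applies.

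## 4 Bounds for rough processes

Call $C$ *completely monotone* if

$$C(x)=\sum_{l\in\mathbb Z}\psi(|x+2\pi l|),\qquad \psi(r)=\int_0^\infty e^{-ar}\,dF(a),$$

where $F$ is a nonzero finite measure with $\int a^{-1}dF(a)<\infty$. Examples of $\psi$ are the Matérn kernels with $0<\nu\le\frac12$ and the kernels $\exp(-(r/\ell)^\alpha)$ with $0<\alpha\le1$, at every lengthscale.

**Theorem 1.** *Let $C$ be completely monotone. Then (4) holds for every $n\ge2$ and every set of inputs. In particular, the bounds (2) hold for every $\sigma>0$, and each is an equality only for grids.*

As in [1], we look at diagonal elements in a trial basis. Our basis consists of plane waves in the *rank* of an input, rather than its position. It does not depend on $a$, so it suffices to bound the diagonal elements for $\psi(r)=e^{-ar}$ and then integrate over $F$.

Order the inputs and extend them by $x_{i+n}=x_i+2\pi$. Put $t_i=e^{-a(x_{i+1}-x_i)}$. Their geometric mean is $t=e^{-2\pi a/n}$. With a bar for the average over one period in $i$, define

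$$\Delta_r=\overline{t_it_{i+1}\cdots t_{i+r-1}}-t^r,\qquad q(\zeta)=\sum_{r=1}^{n-1}\Delta_r\zeta^r .$$

Since $\Delta_0=0$ and $\Delta_{r+n}=t^n\Delta_r$, we have $\sum_{r\ge1}\Delta_r\zeta^r=q(\zeta)/(1-t^n\zeta^n)$. The main step is the following lemma, proved in the appendix.

**Lemma 2.** *For $|\zeta|=1$,*

$$\operatorname{Re}\ \frac{(1-t\zeta)^2\,q(\zeta)}{\zeta\,(1-t^n\zeta^n)}\ \ge\ 0 .$$

*Proof of Theorem 1.* Let $\omega_j=2\pi j/n$ and $u_j=(e^{\mathrm i\omega_jl})_{l=1}^n$. Then

$$\langle u_j,Ku_j\rangle=\frac1n\sum_{r\in\mathbb Z}\big(t^{|r|}+\Delta_{|r|}\big)e^{\mathrm i\omega_jr}.$$

The terms $t^{|r|}$ give $\kappa_j$. This is a Poisson kernel, so it decreases for $0\le j\le N$. The remaining terms give

$$\langle u_j,Ku_j\rangle-\kappa_j=\frac{2(-1)^jY(\omega_j)}{n(1-t^n)},\qquad Y(\omega)=\operatorname{Re}\big[e^{-\mathrm in\omega/2}q(e^{\mathrm i\omega})\big]. \tag{6}$$

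The function $Y$ lies in the span $\mathcal Y$ of $\cos((r-\frac n2)\omega)$, $0<r<n$. This space consists of the polynomials in $\cos\omega$ of degree below $N$, multiplied by $w(\omega)$. Here $w=1$ for even $n$ and $w=\cos(\omega/2)$ for odd $n$. Every $\tilde Y\in\mathcal Y$ satisfies

$$\sum_{j \bmod n}(-1)^j\tilde Y(\omega_j)=0. \tag{7}$$

We first find $N$ points at which the sign of $Y$ is known. Let $\vartheta(\omega)$, with $\vartheta(0)=0$, be the continuous argument of

$$e^{\mathrm in\omega/2}\ \frac{e^{-\mathrm i\omega}(1-te^{\mathrm i\omega})^2}{1-t^ne^{\mathrm in\omega}} .$$

The numerator of the fraction has imaginary part $-(1-t^2)\sin\omega$, so its argument lies in $[-\pi,0)$ for $0<\omega\le\pi$. The denominator has positive real part and is real at each $\omega_j$. Therefore

$$(j-1)\pi\le\vartheta(\omega_j)<j\pi\qquad(1\le j\le N).$$

Put $\xi_0=0$. For $1\le s<N$, choose $\xi_s\in(\omega_s,\omega_{s+1}]$ with $\vartheta(\xi_s)=s\pi$. Lemma 2 gives $(-1)^sY(\xi_s)\ge0$ for $0\le s<N$.

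Lagrange interpolation now yields $Y=\sum_s|Y(\xi_s)|\,Y_s$, where

$$Y_s(\omega)=(-1)^s\frac{w(\omega)}{w(\xi_s)}\prod_{s'\ne s}\frac{\cos\omega-\cos\xi_{s'}}{\cos\xi_s-\cos\xi_{s'}} .$$

The $\xi_s$ interlace the $\omega_j$. Counting negative factors shows that $(-1)^jY_s(\omega_j)$ is nonnegative for $|j|\le s$ and nonpositive for $s<|j|\le N$. By (7), all its partial sums over $|j|\le J$ are nonnegative. The same is then true for $Y$.

Summing (6) and integrating over $F$ proves (5). For $J=0$ we have $Y(0)=\sum_{r=1}^{n-1}\Delta_r$. By the inequality of arithmetic and geometric means, every $\Delta_r$ is nonnegative, and $\Delta_1>0$ unless all gaps are equal. Lemma 1 finishes the proof. ∎

For $\psi(r)=e^{-ar}$ and $h=2\pi/n$, evaluating (2) gives the maximum information gain in closed form:

$$\max E=\ln\frac{\sinh(n\chi/2)}{\sinh(\pi a)},\qquad \cosh\chi=\cosh ah+\sigma^{-2}\sinh ah .$$

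Periodicity can be removed in the limit of a long observation window.

**Corollary.** *Let $\psi$ be as above, and let $f$ be concave and Lipschitz. As $n,L\to\infty$ with $L/n\to h>0$,*

$$\max_{x_1,\dots,x_n\in[0,L]}\frac1n\operatorname{Tr}f\Big(\big(\psi(|x_i-x_l|)\big)_{i,l}\Big)\ \longrightarrow\ \frac1{2\pi}\int_0^{2\pi}f\Big(\sum_{r\in\mathbb Z}\psi(|r|h)e^{\mathrm ir\omega}\Big)d\omega ,$$

*and equally spaced inputs attain this limit.*

*Proof.* Periodize $\psi$ with period $L'=L+\sqrt L$. For $k\ge1$, the matrix $(e^{-a(x_i-x_l+kL')})_{i,l}$ has rank one and trace norm at most $ne^{-ak\sqrt L}$. So periodization changes the covariance matrix by at most $2n\sum_{k\ge1}\psi(k\sqrt L)=o(n)$ in trace norm. It therefore changes $\operatorname{Tr}f$ by $o(n)$. After rescaling the circle, Theorem 1 bounds the periodic problem by a Riemann sum for the integral. Szegő's theorem on Toeplitz matrices gives attainment. ∎

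## 5 Bounds for the RBF kernel

The periodization of $\exp(-x^2/2\ell^2)$ has, up to a factor which we absorb into $\sigma^2$, the spectrum

$$\lambda_j=e^{-\tau j^2},\qquad \tau=\ell^2/2. \tag{8}$$

**Theorem 2.** *For the kernel (8), suppose that $n\ell^2\ge50$. Then (4) holds for every set of inputs. The bounds (2) and (3) hold for every $\sigma>0$, and each is an equality only for grids.*

### Training and entropic errors

Here the trial space consists of the lowest true frequencies. Assume first that the inputs are distinct. Let $P_m$ project onto the span of $v_0,\dots,v_{m-1}$. For fixed $1\le m<n$, put $a_j=\|P_mv_j\|^2$. For a grid, $a_j$ is $1$ if $j \bmod n\in\{0,\dots,m-1\}$ and $0$ otherwise. Call this sequence $a_j^0$.

The next lemma, also proved in the appendix, says that a design can reduce the aliasing of the grid only by creating aliasing at lower frequencies.

**Lemma 3.** *Let $A=\sum_{j=m}^{n-1}3^{\,n-1-j}a_j$. Then $1-a_{ln+s}\le16\,l^2A$ for $l\ge1$ and $0\le s<m$.*

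Take $m=2J+1<n$, and let $P$ project onto the span of $v_{-J},\dots,v_J$. Complex conjugation and a shift give $a_j=a_{m-1-j}$. Hence

$$\operatorname{Tr}PK-\sum_{|j|\le J}\kappa_j=2\sum_{j\ge m}\lambda_{j-J}\,(a_j-a_j^0). \tag{9}$$

Put $M=n-J>n/2$ and $b=e^{\tau n/2}\ge e^{12.5}$. Then $\lambda_{M-r}\ge b^r\lambda_M$ for $0\le r\le M$, and $\lambda_{M+r}\le b^{-2r}\lambda_M$ for $r\ge0$.

The terms with $m\le j<n$ contribute at least $b\lambda_MA$ to the sum in (9). By Lemma 3, the negative terms have total size at most

$$16\lambda_MA\sum_{r\ge0}(r+1)^2b^{-2r}\le17\lambda_MA .$$

This proves (5). For $J=0$ it gives

$$S_1-\kappa_0\ge\lambda_n\sum_{j=1}^{n-1}|\langle v_0,v_j\rangle|^2 .$$

Both conclusions extend to repeated inputs by continuity. By Newton's identities, the last sum vanishes only for a grid. Finally, $\kappa_0\ge\dots\ge\kappa_N$, because a periodized Gaussian is unimodal by the Jacobi triple product. Lemma 1 gives (4) and (2), with the stated cases of equality.

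### Generalization error

This error is not a function of the spectrum of $K$, so a different argument is needed. For $f=\sum_j\hat f(j)z^j$, let $\|f\|_H^2=\sum_j|\hat f(j)|^2/\lambda_j$. Let $\|f\|$ be the norm of its vector of values at the inputs. The Woodbury identity gives

$$e_j=\max_f\Phi_j(f),\qquad \Phi_j(f)=2\operatorname{Re}\hat f(j)-\|f\|_H^2-\eta^{-1}\|f\|^2. \tag{10}$$

Put $g_j=\lambda_j/(\eta+\kappa_j)$ and $G_j=\lambda_j/(\eta+\lambda_j)$. For the grid $z^n=1$, the maximizer in (10) is

$$f_j^0=g_jz^j\Big[\eta+\sum_l\lambda_{j+ln}(1-z^{ln})\Big]=g_j\big[\eta z^j+(z^n-1)h_j\big]. \tag{11}$$

Here, with congruences taken modulo $n$,

$$h_j=\sum_{k\equiv j,\ k<j}A_k^-z^k-\sum_{k\equiv j,\ k\ge j}A_k^+z^k,\qquad A_k^-=\sum_{l\le0}\lambda_{k+ln},\qquad A_k^+=\sum_{l\ge1}\lambda_{k+ln}.$$

Rotate the actual inputs so that

$$Q(z):=\prod_i(z-e^{\mathrm ix_i})=z^n-1+\tilde Q(z),\qquad \tilde Q(z)=\sum_{r=1}^{n-1}c_rz^r. \tag{12}$$

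The roots have modulus one, so $|c_r|=|c_{n-r}|$. Assume that the inputs are not a grid. Then $c=\max_r|c_r|$ is positive. Since $\tau n\ge25$,

$$\gamma:=\sum_r|c_r|^2e^{-\tau r(n-r)}\le10^{-5}c^2 .$$

We measure all terms against

$$T=\sum_{k\ge-n/2}T_k,\qquad T_k=G_{\min(k,0)}^2\,\lambda_{k+n}.$$

From (8), $\kappa_j\le3\lambda_j$ for $|j|\le n/2$. Also $\kappa_k\le\kappa_0$ for all $k$. Consequently, for $k\ge-n/2$,

$$\frac{\kappa_k}{\eta+\kappa_k}\le3G_{\min(k,0)},\qquad A_k^+\le\tfrac32\lambda_{k+n},\qquad \|z^k\tilde Q\|_H^2\le\frac{\gamma}{\lambda_{k+n}}. \tag{13}$$

The reflection $k\mapsto-n-k$ exchanges $A_k^+$ and $A_k^-$, and preserves $\kappa_k$ and $\|z^k\tilde Q\|_H$.

*The cost of moving the grid solution.* Replace $z^n-1$ by $Q$ in (11). This gives $f_j=f_j^0+d_j$ with $d_j=g_j\tilde Qh_j$. The function $d_j$ has no frequency congruent to $j$. Moreover, $|f_j|=\eta g_j$ at the inputs, just as $|f_j^0|=\eta g_j$ on the grid. Therefore

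$$\Phi_j(f_j)=e_j^0-\|d_j\|_H^2 .$$

For different $k\equiv j$, the functions $z^k\tilde Q$ have disjoint frequencies. Summing over $j$, and using (13) and the reflection, we get

$$\sum_j\|d_j\|_H^2\le2\sum_{k\in\mathbb Z}\|z^k\tilde Q\|_H^2\Big(\frac{A_k^-A_k^+}{\eta+\kappa_k}\Big)^2\le81\gamma T. \tag{14}$$

*The gain from functions that vanish at the inputs.* Let $\mathcal I$ be the set of integers in $[-n/2,-n/4]$, which is nonempty. For $-n/4<k\le0$, the inequality $G_k/G_{k-1}\le\lambda_k/\lambda_{k-1}$ gives

$$T_k/T_{k-1}\le e^{-\tau(6k+2n-3)}\le e^{-\tau n/5}<\tfrac12 .$$

The ratio is also below $\frac12$ for $k>0$. Thus $\sum_{k\in\mathcal I}T_k\ge T/2$.

Choose $r\le n/2$ with $|c_r|=c$. For $k\in\mathcal I$, put $j=k+r$ and $p=z^kQ$. Since $|j|\le|k|$, we have $g_j\ge G_j/3\ge G_k/3$. By (13), $\|p\|_H^2\le(2+\gamma)/\lambda_{k+n}$. The function $p$ vanishes at the inputs, so

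$$\max_{s\in\mathbb C}\Phi_j(f_j+sp)-\Phi_j(f_j)=\frac{|g_jc_r-\langle d_j,p\rangle_H|^2}{\|p\|_H^2}\ \ge\ \frac{c^2T_k}{18(2+\gamma)}-\|d_j\|_H^2 .$$

Use these improved test functions for $j\in\mathcal I+r$, and $f_j$ for all other $j$. With (14),

$$\varepsilon_g-\varepsilon_g^0\ge\Big(\frac{c^2}{36(2+\gamma)}-162\gamma\Big)T .$$

This is positive if $\gamma\le1$.

*Inputs far from a grid.* If $\gamma>1$, start from $\eta G_jz^j$ instead of $f_j$. Its value in (10) is $\eta G_j$, and these values sum to $\varepsilon_b$. For $j=k+r$ as above, adding the best multiple of $p$ gains $G_j^2c^2/\|p\|_H^2$. Hence

$$\varepsilon_g-\varepsilon_b\ge\frac{c^2\,T}{2(2+\gamma)}\ge10^4\,T .$$

On the other hand, (13) gives

$$\varepsilon_g^0-\varepsilon_b=\sum_jG_j\frac{\lambda_j(\kappa_j-\lambda_j)}{\eta+\kappa_j}\le2\sum_{k\in\mathbb Z}\frac{\kappa_kA_k^-A_k^+}{(\eta+\kappa_k)^2}\le54\,T .$$

So $\varepsilon_g>\varepsilon_g^0$ in this case too, and Theorem 2 is proved. ∎

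## 6 Bounds at a given noise level

Theorem 2 is uniform in the noise. For a given noise level and a short lengthscale, far fewer inputs suffice. The argument also applies to other smooth kernels.

**Theorem 3.** *Let $1=\lambda_0\ge\lambda_1\ge\dots$, and put*

$$B_j=\sum_ll^2\lambda_{j+ln},\qquad B=\sum_j\lambda_jB_j,\qquad \eta_1=\min(1,\eta).$$

*If*

$$72\,n^4B<\eta_1^2\min(\eta,\lambda_N), \tag{15}$$

*then the bounds (2) and (3) hold, and each is an equality only for grids. For the RBF kernel (8), condition (15) holds whenever*

$$(n\ell)^2\ge8\ln\big(250\,n^5/\eta_1^2\big). \tag{16}$$

*Proof.* Rotate the inputs as in (12). Let $\delta=\max_{1\le r\le N}|\langle v_0,v_r\rangle|$ and $\rho=\|z^n-1\|$.

If $n\delta\le1$, Newton's identities give $|c_{n-r}|\le n\delta$ for $1\le r\le N$, by induction on $r$. By symmetry this bounds all the $c_r$, so $\rho\le n^2\delta$. If $n\delta>1$, the same bound follows from $\rho\le2$. In particular, $\delta>0$ unless the inputs form a grid.

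Use $f_j^0$ itself in (10). We have $2\operatorname{Re}\langle1,1-z^{ln}\rangle=\|1-z^{ln}\|^2\le l^2\rho^2$. So (11) and the Cauchy–Schwarz inequality give

$$\|f_j^0\|^2-\eta^2g_j^2\le g_j^2(\eta+\kappa_j)B_j\rho^2 ,\qquad\text{hence}\qquad \Phi_j(f_j^0)\ge e_j^0-\lambda_j^2B_j\rho^2/\eta^2 .$$

For $j=0$, add the best multiple of $z^r$, where $r$ attains $\delta$. By (15), $B_0\rho/\eta\le\delta/2$ and $\kappa_0\le2$. The latter gives $g_0\ge\eta_1/(3\eta)$. The gain is

$$\frac{|\eta^{-1}\langle f_0^0,z^r\rangle|^2}{\lambda_r^{-1}+\eta^{-1}}\ \ge\ \frac{g_0^2(\delta-B_0\rho/\eta)^2}{\lambda_r^{-1}+\eta^{-1}}\ \ge\ \frac{\eta_1^2\min(\eta,\lambda_N)}{72\,\eta^2}\,\delta^2 .$$

Therefore, for both choices of weights $w_j=1$ and $w_j=1/\lambda_j$,

$$\sum_jw_j(e_j-e_j^0)\ge\frac{\delta^2}{\eta^2}\Big(\frac{\eta_1^2\min(\eta,\lambda_N)}{72}-n^4B\Big).$$

By (1), this proves the claims for $\varepsilon_g$ and $\varepsilon_t$. Condition (15) persists when $\eta$ increases. The claim for $E$ thus follows from

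$$E=\tfrac12\int_\eta^\infty\operatorname{Tr}K(s+K)^{-1}\,\frac{ds}{s}.$$

For the kernel (8), put $y=e^{-\tau n^2/4}\le\lambda_N$. Condition (16) reads $y\le\eta_1^2/(250n^5)$. It implies

$$\sum_j\lambda_j\lambda_{j+ln}\le y^{2l^2}\big(1+\sqrt{\pi/(2\tau)}\big)\le ny^{2l^2}.$$

Hence $B\le3ny^2$, and (15) follows. ∎

Condition (15) also holds, for fixed $\sigma$ and all large $n$, for every decreasing spectrum with $\ln(1/\lambda_j)\sim\beta|j|^\alpha$, where $\alpha,\beta>0$. In that case $\ln(1/B)\ge(\beta-o(1))\min(1,2^{1-\alpha})n^\alpha$, whereas $\ln(1/\lambda_N)\sim\beta2^{-\alpha}n^\alpha$.

## 7 Higher dimensions

On the torus $(\mathbb R/2\pi\mathbb Z)^D$, the RBF kernel has $\lambda_j=e^{-\tau|j|^2}$ for $j\in\mathbb Z^D$. A *lattice design* is a translate of a subgroup with $n$ elements. The frequencies that are constant on it form a sublattice $\Gamma\subset\mathbb Z^D$ of index $n$. The grid formulas of Section 3 hold with $\kappa_j=\sum_{k\in\Gamma}\lambda_{j+k}$.

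The obstruction in higher dimensions is that balls do not tile frequency space. This mechanism is familiar from sampling theory [13, 14, 15]. We record what it implies for the three Bayes errors.

**Theorem 4.** *Fix $D\ge2$ and $\tau>0$. Let $R$ be the radius of a ball of volume $n$, and let $\eta=e^{-\tau R^2}$. For all large $n$, there is a design with larger $\varepsilon_t$, larger $E$ and smaller $\varepsilon_g$ than every lattice design. Its generalization error is smaller by a factor of at least $\exp(c'n^{2/D})$, where $c'=c'(D,\tau)>0$.*

*Proof.* Put $F_1(s)=s/(\eta+s)$ and $F_2(s)=\ln(1+s/\eta)$. Let $\mathcal J$ consist of $n$ shortest vectors of $\mathbb Z^D$. It agrees with the ball of radius $R$ outside a shell of bounded width.

Choose inputs maximizing $|\det(e^{\mathrm ij\cdot x_i})_{j\in\mathcal J,\,i}|$. By Cramer's rule, their Lagrange functions are bounded by one. Interpolating the data gives

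$$\varepsilon_g\le(n+1)^2\sum_{j\notin\mathcal J}\lambda_j+n\sigma^2=e^{-\tau R^2+O(R)} .$$

Every $f$ with frequencies in $\mathcal J$ satisfies $\sup|f|\le n\|f\|$. So the ordered eigenvalues of $K$ are at least the ordered numbers $\lambda_j/n^2$, $j\in\mathcal J$. It follows that

$$\operatorname{Tr}F_1(K)\ge\sum_jF_1(\lambda_j)-o(n),\qquad \operatorname{Tr}F_2(K)\ge\sum_jF_2(\lambda_j)-O(n\ln n). \tag{17}$$

Now take a lattice design, and let $k$ be a shortest nonzero vector of $\Gamma$. The maximal sphere packing density is below one, so $|k|\le2\beta R$ for some $\beta=\beta(D)<1$. Fix $\beta'\in(\beta,1)$. Every $j$ within distance $(\beta'-\beta)R$ of $k/2$ has $|j|,|j-k|\le\beta'R$. For such $j$,

$$\varepsilon_g\ge e_j\ge\tfrac12\min(\lambda_j,\lambda_{j-k})\ge\tfrac12e^{-\tau\beta'^2R^2}.$$

This proves the claim on $\varepsilon_g$.

Each pair $\{j,j-k\}$ meets at most two others. We can therefore select at least $c''n$ disjoint pairs of this kind, where $c''>0$ does not depend on the lattice. Both $F_i$ are subadditive. Hence $\sum_jF_i(\lambda_j)-\operatorname{Tr}F_i(K)$ is at least the sum, over these pairs, of

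$$F_i(\lambda_j)+F_i(\lambda_{j-k})-F_i(\lambda_j+\lambda_{j-k}).$$

Each term is $1-o(1)$ for $F_1$, and at least $\tau(1-\beta'^2)R^2-\ln3$ for $F_2$. Since $R^2/\ln n\to\infty$, comparison with (17) finishes the proof. ∎

## 8 Discussion

In the cases covered by Theorems 1 to 3, the best bounds on the training and entropic errors have the same form as those of [1], with each $\lambda_j$ replaced by its aliased sum $\kappa_j$. Under the hypotheses of Theorems 1 and 2, one design is optimal for every convex spectral criterion at once, whatever the noise level.

Some hypothesis on the kernel is needed, and a decreasing spectrum is not enough. For $\lambda_j=(n+1-|j|)_+$, any $n$ points of a grid of size $n+1$ make $K$ a multiple of the identity. The grid of size $n$ does not. So (2) fails for this kernel and for its small perturbations.

We have not proved the generalization bound (3) for completely monotone kernels. Matérn kernels with $\nu>1/2$ are not covered, and neither is the RBF kernel below the thresholds of Theorems 2 and 3. We conjecture that (2) and (3) hold in all these cases.

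## 9 Appendix: Proofs of Lemmas 2 and 3

**Lemma 2.** The function in the lemma equals

$$\zeta^{-1}(1-t\zeta)^2\sum_{r\ge1}\Delta_r\zeta^r=\sum_{r\ge0}p_r\zeta^r .$$

Here $p_0=\overline{t_i-t}$, and for $r\ge1$,

$$p_r=\Delta_{r+1}-2t\Delta_r+t^2\Delta_{r-1}=\overline{(t_i-t)\,t_{i+1}\cdots t_{i+r-1}\,(t_{i+r}-t)} .$$

Let $X$ be a centred process on the line with covariance $e^{-a|x-x'|}$, and put

$$Z_i=\frac{t_i-t}{1+t_i}\,\big(X(x_i)+X(x_{i+1})\big).$$

Direct calculation gives

$$\overline{\mathbb EZ_iZ_{i+r}}=p_r\quad(r\ge1),\qquad \mathbb EZ_i^2=\frac{2(t_i-t)^2}{1+t_i}.$$

The averaged autocovariance of $Z$ is positive semidefinite and summable, so its Fourier series is nonnegative. Therefore

$$\operatorname{Re}\sum_{r\ge0}p_r\zeta^r\ \ge\ \overline{(t_i-t)-\frac{(t_i-t)^2}{1+t_i}}\ =\ (1+t)\,\overline{\Big(1-\frac{1+t}{1+t_i}\Big)} .$$

The function $s\mapsto1/(1+e^{-s})$ is concave for $s\ge0$, and $\overline{\ln t_i}=\ln t$. By Jensen's inequality, the last average is nonnegative. ∎

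**Lemma 3.** We use the forward and backward innovations of the Szegő recursion [12]. For $1\le j<n$, put $\delta_j=\|P_jv_j\|^2$. Then $\delta_m=a_m$, and $\delta_j<1$ because the inputs are distinct.

Let $\phi_j$ be the normalized component of $v_j$ orthogonal to $v_0,\dots,v_{j-1}$. Then $\phi_j^*=z^j\bar\phi_j$ is the normalized component of $v_0$ orthogonal to $v_1,\dots,v_j$, and

$$\langle\phi_j,v_j\rangle=\langle\phi_j^*,v_0\rangle=\sqrt{1-\delta_j}.$$

Split the range of $P_{j+1}$ into the span of $v_1,\dots,v_j$ and the line through $\phi_j^*$. Multiplication by $z$ is unitary, and the part of $\phi_j^*$ orthogonal to $v_0$ has length $\sqrt{\delta_j}$. Hence

$$\delta_{j+1}=\delta_j+|\langle\phi_j^*,v_{j+1}\rangle|^2\le\delta_j+\big(|\langle v_0,v_{j+1}\rangle|+\sqrt{\delta_j}\big)^2\le3\delta_j+2a_{j+1}.$$

Iterating from $j=m$ gives $\delta_{n-1}\le2A$.

The unit vectors $z\phi_{n-1}$ and $\phi_{n-1}^*$ are both orthogonal to the $n-1$ independent vectors $v_1,\dots,v_{n-1}$. So $z\phi_{n-1}=\alpha\phi_{n-1}^*$ with $|\alpha|=1$. The first lies within $\sqrt{2\delta_{n-1}}$ of $v_n$, and the second lies within the same distance of $v_0$. Thus

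$$\|v_n-\alpha v_0\|^2\le8\delta_{n-1}\le16A .$$

Finally, $v_s$ lies in the range of $P_m$, and telescoping gives

$$1-a_{ln+s}\le\|v_{ln+s}-\alpha^lv_s\|^2\le16\,l^2A .\qquad∎$$
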